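\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\pto}{\rightarrow_p}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\dsto}{\overset{d^*}{\rightarrow}_p}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PT}{\mathbb{P}_T}
\newcommand{\QT}{\mathbb{Q}_T}

\begin{document}

\begin{center}
{\Large RESAMPLING WAITING TIMES IN POINT PROCESS MODELS:\\[3pt]
VALIDITY OF THE FIXED INTENSITY BOOTSTRAP\\[3pt]
AND FAILURE OF THE RECURSIVE BOOTSTRAP}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
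Cavaliere, Lu, Rahbek and St\ae rk-\O stergaard established validity of the fixed intensity bootstrap (FIB) and the recursive intensity bootstrap (RIB) when the time-changed waiting times are drawn from the exponential law. Their non-parametric versions, which resample estimated waiting times, were justified only for the homogeneous Poisson process. We prove that the non-parametric FIB is valid for general stationary point processes whose log-intensity gradient has bounded variation. We also show that the parametric FIB needs no third derivatives, no lower bound on the intensity and no moments beyond the first. The non-parametric RIB, however, is inconsistent for every regular Hawkes model with a non-increasing kernel. Its distribution is shifted by a random bias, whose Gaussian limit we identify. The limiting coverage of nominal $95\%$ percentile intervals has infimum $92.04\%$ over this class, and the bootstrap likelihood ratio test is strictly conservative. Centering at the bootstrap median restores validity.
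\end{abstract}

\section{Introduction}

Likelihood inference for Hawkes and other self-exciting processes rests on the asymptotic theory of \citet{O78}; see also \citet{CY17}. The Gaussian approximation can be poor in samples of moderate length, and \citet{CLRS}, henceforth CLRS, studied two bootstrap alternatives. Both draw i.i.d.\ waiting times on a transformed time scale and map them back with an integrated intensity. The fixed intensity bootstrap (FIB) uses the intensity fitted to the observed events. The recursive intensity bootstrap (RIB) rebuilds the intensity from the bootstrap events.

The main results of CLRS, their Theorems 3 and 4, state that both schemes are valid when the draws are exponential. CLRS also propose resampling the estimated transformed waiting times, rescaled to have mean one, and they use this non-parametric version in both of their applications. They justify it for a constant intensity and leave the general case open. The later work known to us does not settle it. \citet{BDS24} apply the parametric FIB to marked processes, and \citet{KV24} prove validity of a parametric bootstrap goodness-of-fit test for inhomogeneous Poisson processes. \citet{L24,L26} studies exponential-kernel processes driven by non-exponential or resampled residuals, with a view to simulation and forecasting. This paper makes three contributions.

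The first is to extend Theorem 3 of CLRS to the non-parametric FIB, for general point processes. The obstacle is that the bootstrap events form a time-changed renewal process with a discrete step distribution, built from the same data as the integrand of the score. We handle this with a central limit theorem for renewal processes that needs only a histogram of the step distribution to be close to its survival function. Our argument also gives the parametric theorem under substantially weaker conditions, and for the global maximizer of the bootstrap likelihood.

The second is to show that Theorem 4 of CLRS has no such extension. For Hawkes processes with non-increasing kernels, including the exponential and power law kernels, the non-parametric RIB has a random limit distribution in the sense of \citet{CG20}. We find this limit, prove that its random part never vanishes, and obtain the exact worst-case loss of coverage. It is known that a residual bootstrap can fail when the estimating equation is not centered under resampling; see \citet{F81}, \citet{S82} and \citet{L92} for regression. Here the failure occurs despite the rescaling that was meant to prevent it, and although the model is correctly specified.

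The third is a correction of the non-parametric RIB that requires no additional resampling.

\subsection*{Structure of the paper}

Section~\ref{s:lik} sets out the model and Section~\ref{s:boot} the algorithms. The main results are in Section~\ref{s:valid}. Section~\ref{s:mc} compares them with the simulations of CLRS, and Section~\ref{s:concl} concludes. Proofs are given in the Appendix.

\subsection*{Notation}

We write $P^*$ for probability given the data, and $\dsto$ for weak convergence under $P^*$, in probability. The unit exponential distribution function is $F$. For a distribution function $G$ we set $\bar G:=1-G$ and $d_1(G,F):=\int|G-F|\,du$. A prime denotes transposition, $\ind$ is the indicator function, and symmetric matrices are ordered in the positive semi-definite sense. Numbered items of CLRS refer to the arXiv version of September 2021.

\section{Likelihood-based analysis}\label{s:lik}

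\subsection{The model}

Let $N$ be a simple point process on $\mathbb R$ with natural filtration $(\mathcal F_t)$. Its positive event times are $t_1<t_2<\cdots$. Put $t_0:=0$, $w_i:=t_i-t_{i-1}$, $N(t):=N(0,t]$ and $n_T:=N(T)$. We call a process \emph{stationary predictable} if its value at $t$ is a fixed measurable function of the events before $t$, viewed from $t$.

The model is a family of such processes $\lambda(t;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, and $\lambda(t):=\lambda(t;\theta_0)$ is the conditional intensity of $N$. As in the theory of CLRS, the intensity may use the events before time $0$. With $\Lambda(t;\theta):=\int_0^t\lambda(s;\theta)ds$, the log-likelihood is
\[
\ell_T(\theta):=\int_0^T\log\lambda(t;\theta)\,dN(t)-\Lambda(T;\theta).
\]
Let $\hat\theta_T$ maximize $\ell_T$ over $\Theta$, and put $S_T:=\partial_\theta\ell_T(\theta_0)$ and $LR_T:=2(\ell_T(\hat\theta_T)-\ell_T(\theta_0))$. We also write
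\[
\xi:=\partial_\theta\log\lambda,\qquad h:=\xi\xi'\lambda,\qquad I:=Eh(0;\theta_0),\qquad m:=E\lambda(0).
\]

\subsection{Asymptotic theory}

\begin{assumption}\label{a1}
(a) $N$ is stationary and ergodic. $\Theta$ is compact and contains a closed ball $\Theta_0$ centered at $\theta_0$.

(b) $\lambda(t;\cdot)$ is positive and continuous on $\Theta$, and twice continuously differentiable on $\Theta_0$. Moreover $ED(0)<\infty$, where
\[
D(t):=\sup_{\theta\in\Theta}\lambda(t;\theta)+\sup_{\theta\in\Theta_0}\big(|\partial_\theta\lambda(t;\theta)|+|\partial^2_\theta\lambda(t;\theta)|\big).
\]

(c) $P(\lambda(0;\theta)\ne\lambda(0))>0$ for $\theta\neq\theta_0$, and $I$ is positive definite.
\end{assumption}

Part (b) implies that $I$ is finite; see \eqref{glaeser}. For interior $\theta_0$, Assumption~\ref{a1} follows from Assumptions 1 and 2 of CLRS by Taylor's formula and compactness. It still gives the classical conclusions of \citet{O78}.

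\begin{theorem}\label{t:mle}
Under Assumption~\ref{a1},
\[
T^{1/2}(\hat\theta_T-\theta_0)=I^{-1}T^{-1/2}S_T+o_p(1)\dto\cN(0,I^{-1}),\qquad LR_T\dto\chi^2_d .
\]
\end{theorem}

\section{The bootstrap}\label{s:boot}

\subsection{Transformed waiting times}

By the time-change theorem \citep[Section 7.4]{DVJ}, the variables $v_i:=\Lambda(t_i;\theta_0)-\Lambda(t_{i-1};\theta_0)$ have law $F$, and $v_i$ is independent of $\mathcal F_{t_{i-1}}$. Let $\theta_T^*\in\Theta$ be a function of the data, the bootstrap true value. The usual choices are $\hat\theta_T$ (unrestricted bootstrap) and the estimator under the null hypothesis (restricted bootstrap). Put $\hat\lambda:=\lambda(\cdot;\theta_T^*)$, $\hat\Lambda:=\Lambda(\cdot;\theta_T^*)$ and
\[
\hat v_i:=\hat\Lambda(t_i)-\hat\Lambda(t_{i-1}),\qquad
\bar v:=\frac1{n_T}\sum_{i\le n_T}\hat v_i,\qquad
\hat v_i^c:=\hat v_i/\bar v .
\]
Let $\hat G_T$ be the empirical distribution of $\hat v_1^c,\dots,\hat v^c_{n_T}$. Its mean is one.

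\subsection{Fixed and recursive intensity schemes}

The following algorithms are those of CLRS. Draw $v_1^*,v_2^*,\dots$ independently from $F$ (parametric version) or from $\hat G_T$ (non-parametric version).

\begin{algorithm}[FIB]
Let $N^*$ have the events $t_i^*:=\hat\Lambda^{-1}(v_1^*+\dots+v_i^*)$ that fall in $(0,T]$. Put $\ell_T^*(\theta):=\int_0^T\log\lambda(t;\theta)dN^*(t)-\Lambda(T;\theta)$.
\end{algorithm}

\begin{algorithm}[RIB]
Let $\lambda^*(t;\theta)$ be the model intensity computed from the bootstrap events. The bootstrap history before time $0$ is either empty or the observed one. Starting from $t_0^*=0$, solve $\int_{t_{i-1}^*}^{t_i^*}\lambda^*(t;\theta_T^*)dt=v_i^*$ for $t_i^*$. Put $\ell_T^*(\theta):=\int_0^T\log\lambda^*(t;\theta)dN^*(t)-\int_0^T\lambda^*(t;\theta)dt$.
\end{algorithm}

In both cases $\hat\theta_T^*$ maximizes $\ell_T^*$ over $\Theta$, $S_T^*:=\partial_\theta\ell_T^*(\theta_T^*)$ and $LR_T^*:=2(\ell_T^*(\hat\theta_T^*)-\ell_T^*(\theta_T^*))$. A scheme is \emph{valid} if
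\begin{gather}
\sup_{x\in\mathbb R^d}\big|P^*(T^{1/2}(\hat\theta_T^*-\theta_T^*)\le x)-P(T^{1/2}(\hat\theta_T-\theta_0)\le x)\big|\pto0,\label{V1}\\
LR_T^*\dsto\chi_d^2.\label{V2}
\end{gather}

\section{Validity and failure of bootstrap inference}\label{s:valid}

\subsection{Validity of the FIB}

Given the data, the events of the non-parametric FIB lie in a countable set. We therefore ask for some regularity of $\xi$ in time.

\begin{assumption}\label{a2}
$\Theta$ is convex and $\lambda(t;\cdot)$ is continuously differentiable on $\Theta$. In the supremum norm over $\Theta$, the path $t\mapsto\xi(t;\cdot)$, $t\in[0,1]$, has a square integrable supremum and an integrable total variation.
\end{assumption}

Jumps at event times are allowed. The condition on the path holds whenever $\xi$ is bounded and constant between events, as in the exponential ACD(1) model. It also holds for the Hawkes models of Section~\ref{s:rib}.

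\begin{lemma}\label{l:fib}
Let Assumption~\ref{a1} hold, and consider either
\begin{itemize}
\item[(a)] the parametric FIB with $\theta_T^*\pto\theta_0$; or
\item[(b)] the non-parametric FIB with $\theta_T^*-\theta_0=O_p(T^{-1/2})$, under Assumption~\ref{a2}.
\end{itemize}
Then $T^{-1/2}S_T^*\dsto\cN(0,I)$.
\end{lemma}

\begin{theorem}\label{t:fib}
In both cases of Lemma~\ref{l:fib}, \eqref{V1} and \eqref{V2} hold.
\end{theorem}

\begin{remark}
(i) Case (a) contains Theorem 3 of CLRS. That theorem also requires three derivatives, finite variance of $h$, third moments of $\partial_\theta\lambda$, and either a positive lower bound on $\lambda$ or a bound on $\xi$.

(ii) Case (b) does not follow from (a) by replacing each $v_i^*$ with a nearby exponential variable. The distance $d_1(\hat G_T,F)$ is of order $T^{-1/2}$, and errors of this size can accumulate over the sample to the order of the score itself. The next subsection shows that for the RIB they do.\hfill$\square$
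\end{remark}

\subsection{Failure of the non-parametric RIB}\label{s:rib}

Consider the stationary Hawkes process with
\[
\lambda(t;\theta)=\mu+\int_{(-\infty,t)}\gamma(t-s;\vartheta)\,dN(s),\qquad\theta=(\mu,\vartheta')' .
\]
Its branching ratio is $a(\vartheta):=\int_0^\infty\gamma(x;\vartheta)dx$. With $a_0:=a(\vartheta_0)$, we have $m=\mu_0/(1-a_0)$.

\begin{assumption}\label{a3}
(a) $\Theta$ is compact and convex, $\theta_0$ is interior, and $\mu\ge\mu_L>0$ on $\Theta$. Each $\gamma(\cdot;\vartheta)$ is non-negative and non-increasing, and $0<a_0<1$.

(b) For $r\le1$ and $j\le2$, the derivatives $\partial_x^r\partial_\vartheta^j\gamma(x;\vartheta)$ are jointly continuous, and are bounded in norm by $\bar\gamma(x)$ for a bounded, non-increasing, integrable function $\bar\gamma$ on $[0,\infty)$.

(c) $\gamma(\cdot;\vartheta)\ne\gamma(\cdot;\vartheta_0)$ for $\vartheta\ne\vartheta_0$, and the components of $\partial_\vartheta\gamma(\cdot;\vartheta_0)$ are linearly independent.
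\end{assumption}

This covers $\gamma(x)=\alpha e^{-\beta x}$ and $\gamma(x)=\alpha(x+\beta)^{-\varrho}$, with $\alpha,\beta>0$ and $\varrho>1$ on $\Theta$. It implies Assumptions~\ref{a1} and \ref{a2} (Lemma~\ref{l:hawkes}), so both versions of the FIB are valid for these models.

To describe the RIB we write the score on the transformed time scale. Let $g_i(u)$ be the value that $\xi(\cdot;\theta_0)$ would take $u$ units of transformed time after $t_{i-1}$, if no further event occurred. Define
\[
\cR g(v):=g(v)-\int_0^vg(u)du .
\]
The $i$th waiting time contributes $\cR g_i(v_i)$ to $S_T$. For bounded $g$ and $k$, integration by parts gives the identities of \citet{RW88} and \citet{EJ90},
\begin{equation}\label{iso}
\int\cR g\,dF=0,\qquad\int(\cR g)(\cR k)'dF=\int gk'dF .
\end{equation}
Let $\bar g:=m^{-1}E\sum_{0<t_i\le1}g_{i+1}$ be the mean of these functions after a typical event, and set
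\[
q:=\bar g-\int\bar g\,dF,\qquad J:=m\int qq'dF,\qquad\varphi:=\cR q,\qquad
B_T:=mT^{1/2}I^{-1}\int\varphi\,d\hat G_T .
\]
Thus $J$ is the part of the information that is explained by the transformed time since the last event. Note that $B_T$ depends only on the original data.

\begin{lemma}\label{l:rib}
Let Assumption~\ref{a3} hold and let $\theta_T^*-\theta_0=O_p(T^{-1/2})$. For the non-parametric RIB, $T^{-1/2}S_T^*-IB_T\dsto\cN(0,I)$. Moreover,
\begin{equation}\label{bias}
IB_T=T^{-1/2}\sum_{i\le n_T}\varphi(v_i)-JT^{1/2}(\theta_T^*-\theta_0)+o_p(1).
\end{equation}
\end{lemma}

\begin{theorem}\label{t:rib}
Under the conditions of Lemma~\ref{l:rib}, the following hold.

(i) $T^{1/2}(\hat\theta_T^*-\theta_T^*)-B_T\dsto\cN(0,I^{-1})$. The Kolmogorov distance between the bootstrap law of $LR_T^*$ and the $\chi_d^2$ law with non-centrality $B_T'IB_T$ tends to zero in probability.

(ii) If $\theta_T^*=\hat\theta_T$, then $B_T$ is asymptotically independent of $T^{1/2}(\hat\theta_T-\theta_0)$, and
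\[
B_T\dto\cN(0,\Omega),\qquad\Omega:=I^{-1}(J-JI^{-1}J)I^{-1}.
\]
If $\theta_T^*=\theta_0$, then $B_T\dto\cN(0,I^{-1}JI^{-1})$.

(iii) $J\neq0$ and $I-J$ is positive definite, so that $0\ne\Omega\le\frac14I^{-1}$. For both choices of $\theta_T^*$ in (ii), \eqref{V1} and \eqref{V2} are both false.
\end{theorem}

The consequences for inference are as follows. Let $\Phi$ be the standard normal distribution function, $\eta\in(0,1)$ and $z_\eta:=\Phi^{-1}(1-\eta/2)$.

\begin{corollary}\label{c:cov}
Let Assumption~\ref{a3} hold, and use the non-parametric RIB with $\theta_T^*=\hat\theta_T$.

(i) Consider a continuously differentiable scalar function of $\theta$ with gradient $x\ne0$ at $\theta_0$. The coverage of its equal-tailed percentile interval of nominal level $1-\eta$ tends to
\[
2\Phi\big(z_\eta/\sqrt{1+\tau}\big)-1,\qquad\tau:=\frac{x'\Omega x}{x'I^{-1}x}\in[0,1/4].
\]
Here $\tau>0$ for all $x$ outside a proper subspace.

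(ii) The supremum of $\tau$ over models and $x$ is $1/4$. For $\eta=0.05$, the infimum of the limiting coverage is therefore $2\Phi(2z_\eta/\sqrt5)-1\approx0.9204$.

(iii) For the exponential kernel with $\theta=(\mu,\alpha,\beta)'$, $\tau=0$ if and only if $x$ is proportional to the gradient of the mean intensity $\mu/(1-\alpha/\beta)$. In particular, the intervals for $\mu$, $\alpha$, $\beta$ and $\alpha/\beta$ undercover at every $\theta_0$.

(iv) The null rejection probability of the bootstrap likelihood ratio test of $\theta=\theta_0$, at nominal level $\eta$, has a limit strictly below $\eta$.
\end{corollary}

\begin{remark}
(i) If $g$ is constant, as in the Poisson example of CLRS, then $\cR g(v)=g\cdot(1-v)$, and rescaling centers the score exactly. A Hawkes intensity decays between events. The RIB then inherits the sampling error in the mean of the nonlinear function $\varphi$, which rescaling does not remove.

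(ii) In the FIB the integrand $\xi$ does not restart at the bootstrap events. The proof shows that in this case it is enough to match the mean waiting time exactly.\hfill$\square$
\end{remark}

\subsection{A valid non-parametric RIB}

The bias is common to all bootstrap replications, so it can be removed by centering them. Let $\theta_T^\dagger$ be the vector of coordinatewise medians of $\hat\theta_T^*$ under $P^*$.

\begin{theorem}\label{t:fix}
Under the conditions of Lemma~\ref{l:rib}, \eqref{V1} holds with $\hat\theta_T^*-\theta_T^\dagger$ in place of $\hat\theta_T^*-\theta_T^*$, and
\[
2\big(\ell_T^*(\hat\theta_T^*)-\ell_T^*(\theta_T^\dagger)\big)\dsto\chi_d^2 .
\]
\end{theorem}

\section{Relation with existing Monte Carlo evidence}\label{s:mc}

The distortions in Corollary~\ref{c:cov} are visible in the simulations of CLRS. Their Table 2 reports the following coverage percentages for nominal $95\%$ intervals for $\beta$, at the longest span $T=200$ and with $10{,}000$ replications. We show the four designs in which the non-parametric RIB has the lowest coverage.

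\begin{center}
\begin{tabular}{lcccc}
\hline
Design & 1B & 1C & 2B & 2C\\\hline
Non-parametric FIB & 94.7 & 95.0 & 94.6 & 94.6\\
Parametric RIB & 95.3 & 95.5 & 95.3 & 95.3\\
Non-parametric RIB & 92.9 & 92.7 & 92.7 & 92.6\\\hline
\end{tabular}
\end{center}

In their Table 4, for designs 2A to 3C at the same span, the $5\%$ likelihood ratio test rejects in $3.7\%$ to $4.4\%$ of samples with the non-parametric RIB. The range is $4.7\%$ to $5.2\%$ with the non-parametric FIB. Undercoverage together with a conservative test is the pattern that Corollary~\ref{c:cov} predicts, and the corollary shows that it persists as $T\to\infty$.

\section{Conclusions}\label{s:concl}

With resampled waiting times, the fixed and recursive schemes differ at first order. The FIB remains valid for general stationary point processes, whereas for Hawkes models the RIB must be recentered. Our analysis of the RIB uses monotonicity of the kernel, and all our results assume a correctly specified model. Non-monotone kernels and misspecification are not treated here.

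\appendix
\numberwithin{lemma}{section}
\section*{Appendix}

Section~\ref{A} contains two auxiliary lemmas. Section~\ref{B} treats the original sample and the FIB, and Section~\ref{C} treats the RIB.

The letter $C$ denotes a generic constant. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the bootstrap draws. Thus $X_T=o_p(1)$ if and only if $P^*(|X_T|>\eta)\pto0$ for all $\eta>0$. A result proved for non-random sequences applies given the data when its hypotheses hold in probability. To see this, pass to a subsequence along which the countably many required convergences hold almost surely, and restrict to the events on which the finitely many $O_p(1)$ quantities lie below a constant. By the martingale CLT we mean Corollary 3.1 of \citet{HH80}.

\section{Auxiliary results}\label{A}

\subsection{Expansion of the likelihood}

Let $\Theta_1$ be the ball concentric with $\Theta_0$ whose radius $r_1$ is half as large, and put $\underline\lambda(t):=\min_\Theta\lambda(t;\cdot)>0$. We use the inequality of \citet{G63} in the form
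\begin{equation}\label{glaeser}
|\xi(t;\theta)|^2\lambda(t;\theta)\le CD(t),\qquad\theta\in\Theta_1 .
\end{equation}
To prove it, take $c=\min(1,r_1)$. Taylor's formula gives $0<\lambda(t;\theta-c\,\partial_\theta\lambda/D)\le\lambda(t;\theta)-(c-c^2/2)|\partial_\theta\lambda|^2/D$.

Let $\theta_T\pto\theta_0$, write $\lambda_\theta:=\lambda(\cdot;\theta)$ and $\hat\lambda:=\lambda_{\theta_T}$, and let $\tilde N$ be a random finite counting measure on $(0,T]$. Put
\[
\PT k:=\frac1T\int_0^T\frac{k}{\hat\lambda}\,d\tilde N,\qquad
\QT k:=\frac1T\int_0^Tk\,dt,\qquad
\tilde\ell(\theta):=\int_0^T\log\lambda_\theta\,d\tilde N-\Lambda(T;\theta),
\]
and $\tilde S:=\partial_\theta\tilde\ell(\theta_T)$.

\begin{lemma}\label{l:laq}
Let Assumption~\ref{a1} hold. Suppose that $\tilde S=O_p(T^{1/2})$ and that
\begin{equation}\label{L}
\PT k\pto Ek(0)\quad\text{for every integrable stationary predictable }k .
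\end{equation}
Let $\ell-\tilde\ell$ be Lipschitz on $\Theta$ with constant $o_p(T^{1/2})$. Then, uniformly for bounded $z$,
\begin{equation}\label{quad}
\ell(\theta_T+T^{-1/2}z)-\ell(\theta_T)=T^{-1/2}z'\tilde S-\tfrac12z'Iz+o_p(1).
\end{equation}
Moreover, any maximizer $\hat\theta$ of $\ell$ over $\Theta$ satisfies
\begin{equation}\label{lin}
\begin{aligned}
T^{1/2}(\hat\theta-\theta_T)&=I^{-1}T^{-1/2}\tilde S+o_p(1),\\
2(\ell(\hat\theta)-\ell(\theta_T))&=T^{-1}\tilde S'I^{-1}\tilde S+o_p(1).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
A family of functions $k$ that depends continuously on an index in a compact set, and has an integrable envelope, can be covered by finitely many $L^1$-brackets of any given size. Hence \eqref{L} and the ergodic theorem for $\QT$ hold uniformly over such families, with continuous limits.

Put $\Delta:=\theta-\theta_T$, $y:=\lambda_\theta/\hat\lambda-1$ and $\chi(y):=y-\log(1+y)$. Then
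\begin{equation}\label{dec}
\tilde\ell(\theta)-\tilde\ell(\theta_T)=T(\PT-\QT)(\lambda_\theta-\hat\lambda)-\int\chi(y)\,d\tilde N .
\end{equation}
The first term is $o_p(T)$ uniformly on $\Theta$, and its Hessian is $o_p(T)$ uniformly on $\Theta_0$. On $\Theta_0$ it therefore equals $\Delta'\tilde S+o_p(T)|\Delta|^2$.

Since $\chi(y)\ge y^2/(2\max(1,1+y))$, we have
\[
\int\chi(y)\,d\tilde N\ge\tfrac12T\,\PT[(\lambda_\theta-\hat\lambda)^2/D].
\]
The last average converges uniformly to a continuous function that is positive for $\theta\ne\theta_0$. On $\Theta_0$ it equals $\Delta'\PT[kk'/D]\Delta$, where $k:=\int_0^1\partial_\theta\lambda_{\theta_T+s\Delta}\,ds$. The matrix $kk'/D$ is dominated by $D$, and at $\theta=\theta_T=\theta_0$ its mean is positive definite because $I$ is. So there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{glob}
\tilde\ell(\theta)-\tilde\ell(\theta_T)\le|\tilde S||\Delta|-cT|\Delta|^2\quad\text{for all }\theta\in\Theta .
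\end{equation}

Now let $\Delta=T^{-1/2}z$ with $z$ bounded. For every $R$, the maximum of $D/\hat\lambda$ over the atoms of $\tilde N$ is at most $R+T\,\PT[D\ind(D>R\underline\lambda)]$. This maximum is thus $o_p(T)$. Write $y=\Delta'\xi(\cdot;\theta_T)+r$, where $|r|\le|\Delta|^2D/\hat\lambda$. By \eqref{glaeser}, $y=o_p(1)$ uniformly over the atoms. Also,
\[
\int r^2d\tilde N\le o_p(1)\,\PT D,\qquad
\int(\Delta'\xi(\cdot;\theta_T))^2d\tilde N=z'\,\PT h(\cdot;\theta_T)\,z=z'Iz+o_p(1),
\]
where \eqref{glaeser} provides the envelope for $h$. Hence $\int\chi(y)d\tilde N=z'Iz/2+o_p(1)$, and \eqref{quad} follows from \eqref{dec}. By \eqref{glob} and the Lipschitz condition, $\hat\theta-\theta_T=O_p(T^{-1/2})$. Together with \eqref{quad} this gives \eqref{lin}.
\end{proof}

\subsection{Limit theory for renewal processes}

Let $G$ be a distribution on $(0,\infty)$ with mean one, and let $\delta\in(0,1]$. Let $p$ be the histogram density of $G$ for the cells $((j-1)\delta,j\delta]$, $j\ge1$. On $(0,\infty)$ define
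\[
\rho:=p-\bar G,\qquad\epsilon=\epsilon(G,\delta):=\sum_{k\ge1}k\sup_{k-1<u\le k}|\rho(u)| .
\]
Since $G$ has mean one, $\int\rho=0$.

In this subsection $(v_i,\tilde v_i)$ are i.i.d., $v_i$ has law $G$, and given $v_i$, the variable $\tilde v_i$ is uniform on the cell containing $v_i$. Put $s_0:=0$, $s_i:=s_{i-1}+v_i$ and $\tilde s_i:=s_{i-1}+\tilde v_i$. The perturbations do not accumulate: $|\tilde s_i-s_i|\le\delta$. For a bounded measurable $g$ on $[0,\infty)$ that vanishes beyond some $L\ge1$, let $V(g)$ be its total variation, and put
\[
Z(g):=\sum_{i\ge1}g(s_i)-\int_0^\infty g,\qquad\tilde Z(g):=\sum_{i\ge1}g(\tilde s_i)-\int_0^\infty g .
\]

\begin{lemma}\label{l:ren}
Suppose that $\epsilon\le1/2$ and $\int u^3dG\le C_0$. The following hold with constants that depend only on $C_0$.

(i) $E|\tilde Z(g)|\le C\min\{\|g\|_1,\ \|g\|_\infty(L^{1/2}+\epsilon L)\}$.

(ii) $E\sum_i|g(s_i)-g(\tilde s_i)|\le C\delta V(g)$, also when $g$ takes values in a normed space.

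(iii) Let $G$, $\delta$, $g$ and $L$ depend on $T$, with $C_0$ fixed. Suppose that $\epsilon+\delta\to0$, $L=O(T)$, $\delta V(g)=O(T^{1/2})$ and
\begin{equation}\label{ui}
T^{-1}\|g\|_2^2\to\sigma^2,\qquad\lim_{R\to\infty}\limsup_{T\to\infty}T^{-1}\int g^2\ind(|g|>R)=0 .
\end{equation}
Then $T^{-1/2}\tilde Z(g)\dto\cN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Let $U:=\sum_{i\ge0}G^{*i}$ be the renewal measure. By the inequality of \citet{L70}, $U[x,x+1]\le U[0,1]\le1+\int u^2dG$. For $\psi\ge0$ supported on $(0,\infty)$ this gives
\begin{equation}\label{conv}
U*\psi\le C\sum_{k\ge1}\sup_{(k-1,k]}\psi .
\end{equation}
Also $U*\bar G(x)=\sum_iP(s_{i-1}\le x<s_i)=1$ for almost all $x>0$. The mean measure of the points $\tilde s_i$ therefore has density $U*p=1+U*\rho\le C$. This proves the first bound in (i).

Let $\mathcal V(x)$ be the variation of $g$ on $[0,x]$, with $\mathcal V(x)=0$ for $x<0$. The left side of (ii) is at most $C\int(\mathcal V(x+\delta)-\mathcal V(x-\delta))dx\le2C\delta V(g)$, which proves (ii).

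Next, put $X_i:=g(\tilde s_i)-\int_{s_{i-1}}^{s_i}g$. Its mean given the first $i-1$ pairs is $Ag(s_{i-1})$, where
\[
Ag(s):=\int_0^\infty g(s+u)\rho(u)\,du .
\]
With the martingale sum $M(g):=\sum_i(X_i-Ag(s_{i-1}))$ we obtain
\begin{equation}\label{rec}
\tilde Z(g)-M(g)=\sum_{i\ge0}Ag(s_i)=Ag(0)+\int_0^\infty Ag+Z(Ag).
\end{equation}
We have $X_i^2\le2g(\tilde s_i)^2+2v_i\int_{s_{i-1}}^{s_i}g^2$. The bound on $U*p$, and \eqref{conv} with $\psi(u)=E[v_1\ind(v_1>u)]$, then give
\begin{equation}\label{M2}
EM(g)^2\le C\|g\|_2^2 .
\end{equation}
The function $Ag$ vanishes beyond $L$, $\|Ag\|_\infty\le\epsilon\|g\|_\infty$ and $U[0,L]\le CL$. So the first equality in \eqref{rec} and \eqref{M2} prove the second bound in (i).

For (iii), let $\|g\|_*:=\|g\|_2+\delta V(g)$. Since $\|\rho\|_1\le\epsilon$, we have $\|Ag\|_*\le\epsilon\|g\|_*$. Moreover $|Ag(0)|\le\epsilon\|g\|_2$ and, because $\int\rho=0$,
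\[
\Big|\int_0^\infty Ag\Big|=\Big|\int_0^\infty\rho(u)\int_0^ug(s)\,ds\,du\Big|\le\epsilon\|g\|_2 .
\]
By (ii), \eqref{rec} and \eqref{M2}, it follows that $E|Z(g)|\le C\|g\|_*+E|Z(Ag)|$. We iterate this, noting that $E|Z(A^kg)|\le CL\epsilon^k\|g\|_\infty\to0$ as $k\to\infty$. The result is $E|Z(g)|\le C\|g\|_*$. Applying it to $Ag$ in \eqref{rec} yields
\[
E|\tilde Z(g)-M(g)|\le C\epsilon\|g\|_*=o(T^{1/2}).
\]

It remains to prove the CLT for $M(g)$. By \eqref{ui} and \eqref{M2}, we may truncate, pass to a subsequence and assume $|g|\le R$. Then $|X_i|\le R(1+v_i)$, and only the indices with $s_{i-1}\le L$ contribute. Their expected number is $O(T)$, so Lyapunov's condition holds.

Given $s_{i-1}=s$, write $g_s:=g(s+\cdot)$ and $\Gamma(u):=\int_0^ug_s$. We use $E\Gamma(v_i)^2=2\int g_s\Gamma\bar G$ and $|\Gamma(v_i)-\Gamma(\tilde v_i)|\le R\delta$. The conditional second moment of $X_i$ is then
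\[
\int g_s^2p-2\int g_s\Gamma p+2\int g_s\Gamma\bar G+O(R^2\delta)=\int g_s^2\bar G+O(R^2(\epsilon+\delta)),
\]
and its conditional mean is $O(R\epsilon)$. Finally, $\int g_s^2\bar G$ is the conditional mean of $\int_{s_{i-1}}^{s_i}g^2$. The sum of these means differs from $\|g\|_2^2$ by a martingale sum with variance $O(T)$. The conditional variances thus add up to $T\sigma^2+o_p(T)$, and the martingale CLT applies.
\end{proof}

\section{Proofs for the fixed intensity bootstrap}\label{B}

\subsection{Proof of Theorem \ref{t:mle}}

Take $\tilde N=N$ and $\theta_T=\theta_0$ in Lemma~\ref{l:laq}. Condition \eqref{L} is the ergodic theorem, since $E\int_0^1(k/\lambda)dN=Ek(0)$. The score $S_T=\int_0^T\xi(t;\theta_0)(dN-\lambda dt)$ is a square integrable martingale with stationary ergodic increments and variance $TI$. Hence $T^{-1/2}S_T\dto\cN(0,I)$, and \eqref{lin} gives the result.\qed

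\subsection{The estimated waiting times}

\begin{lemma}\label{l:res}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\theta_T^*-\theta_0=O_p(T^{-1/2})$.

(i) Every moment of $\hat G_T$ converges in probability to that of $F$. Both $\bar v-1$ and $d_1(\hat G_T,F)$ are $O_p(T^{-1/2})$.

(ii) $\epsilon(\hat G_T,T^{-2/3})\pto0$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a2} and stationarity, $\sup_{0\le t\le T}\sup_\Theta|\xi|=o_p(T^{1/2})$. Uniformly in $\theta_1$ and $\theta_2$, we thus have
\begin{equation}\label{ratio}
\sup_{0\le t\le T}|\log\lambda(t;\theta_1)-\log\lambda(t;\theta_2)|\le o_p(T^{1/2})|\theta_1-\theta_2| .
\end{equation}
It follows that $\hat v_i/v_i$ and $\hat v_i^c/v_i$ tend to one in probability, uniformly in $i\le n_T$. Since $n_T/T\to m$, the moments converge. Also $\max_i\hat v_i^c\le2\log T$ with probability tending to one.

Let $F_T$ be the empirical distribution of $v_1,\dots,v_{n_T}$. By Doob's inequality,
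\[
E\int_0^\infty\max_{n\le2mT}\Big|\sum_{i\le n}(\ind(v_i\le u)-F(u))\Big|du\le CT^{1/2}\int_0^\infty e^{-u/2}du ,
\]
so $d_1(F_T,F)=O_p(T^{-1/2})$. With probability tending to one, $\sum_{i\le n_T}|\hat v_i-v_i|\le|\theta_T^*-\theta_0|\int_0^TD$, which is $O_p(T^{1/2})$. Hence $\bar v-1=O_p(T^{-1/2})$. As $\sum_i|\hat v_i^c-\hat v_i|=n_T|\bar v-1|$, part (i) follows.

For (ii) we compare event counts with time at risk, as in \citet{A78}. For non-random $\theta$ and $0\le x<y$, let $H(t)$ be the predictable indicator that $\Lambda(t;\theta)-\Lambda(t_{N(t-)};\theta)\in(x,y]$. Put $X:=\int_0^TH\,dN$ and $Y:=\int_0^TH\lambda\,dt$. The exponential supermartingale of a counting process gives $E\exp(zX-(e^z-1)Y)\le1$ for every real $z$.

Take $z=\pm1/\log T$. Let $\theta$ range over a $T^{-2}$-net of $\Theta_0$, and $x,y$ over $T^{-1}\mathbb Z\cap[0,T]$. There are $O(T^{2d+4})$ choices. By Markov's inequality and a union bound, with probability tending to one they all satisfy
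\begin{equation}\label{bern}
|X-Y|\le Y/\log T+C\log^2T .
\end{equation}

Apply this at the net point $\check\theta$ nearest to $\theta_T^*$. Let $\check v_i$, $i\le n_T$, be the waiting times transformed with $\check\theta$, and let $\check G$ be their empirical distribution. Then $X=n_T(\check G(y)-\check G(x))$. By \eqref{ratio} and a change of variable,
\[
Y=(1+o_p(1))\int_0^TH(t)\lambda(t;\check\theta)dt=(1+o_p(1))\Big(n_T\int_x^y(1-\check G)+O(y-x)\Big),
\]
where the last term comes from $(t_{n_T},T]$. So \eqref{bern} shows that $G=\check G$ satisfies
\begin{equation}\label{haz}
G(y)-G(x)=(1+o_p(1))\int_x^y\bar G+O_p(T^{-1}\log^2T),
\end{equation}
uniformly over grid intervals of bounded length.

Moving an endpoint by $O(T^{-1})$ changes the integral by $O(T^{-1})$, and $\check G$ has no mass beyond $O_p(\log T)$. By inner and outer approximation, \eqref{haz} therefore extends to all intervals in $(0,\infty)$ of bounded length. By \eqref{ratio}, $\max_i|\hat v_i-\check v_i|=o_p(T^{-1})$, so the same approximation transfers \eqref{haz} to the empirical distribution of the $\hat v_i$. Division by $\bar v=1+o_p(1)$ preserves it. Thus \eqref{haz} holds for $G=\hat G_T$.

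Now apply \eqref{haz} to the cells of length $\delta=T^{-2/3}$. It gives $\sup p=O_p(1)$, so $\bar G$ varies by $O_p(\delta)$ within each cell. Hence, uniformly in $u$,
\[
|\rho(u)|\le o_p(1)\bar G(u)+O_p(T^{-1/3}\log^2T).
\]
With probability tending to one, $\rho$ vanishes beyond $2\log T+1$. By (i), $\sum_kk\bar G(k-1)=O_p(1)$. We conclude that $\epsilon=o_p(1)+O_p(T^{-1/3}\log^4T)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:fib} and Theorem \ref{t:fib}}

Take $\theta_T=\theta_T^*$ and $L:=\hat\Lambda(T)=O_p(T)$. For a function $k$ on $[0,T]$, let $k^\sharp:=k\circ\hat\Lambda^{-1}$ on $[0,L]$ and $k^\sharp:=0$ beyond $L$. Fix $x\in\mathbb R^d$ and put $g:=x'\xi(\cdot;\theta_T^*)^\sharp$. By \eqref{glaeser} and the uniform ergodic theorem,
\[
T^{-1}\|g\|_2^2=x'\,\QT h(\cdot;\theta_T^*)\,x\pto x'Ix .
\]
When $\theta_T^*\in\Theta_1$, we also have $T^{-1}\int g^2\ind(|g|>R)\le C\,\QT[D\ind(CD>R^2\underline\lambda)]$. So \eqref{ui} holds in probability, with $\sigma^2=x'Ix$.

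\emph{Case (a).} Given the data, $N^*$ is Poisson with intensity $\hat\lambda$. The log characteristic function of $T^{-1/2}S_T^*$ at $x$ is $\int(e^{\mathrm iy}-1-\mathrm iy)\,ds$ with $y=T^{-1/2}g(s)$. By \eqref{ui} it tends to $-x'Ix/2$, which proves the lemma.

We verify \eqref{L} for $\tilde N=N^*$. Split $k=k_1+k_2$, where $k_1:=k\ind(|k|\le R\underline\lambda)$. Given the data, $(\PT-\QT)k_1$ has mean zero and variance at most $RT^{-1}\QT|k|$, while $(\PT-\QT)k_2$ has absolute mean at most $2\QT|k_2|$. Letting $T\to\infty$ and then $R\to\infty$ gives \eqref{L}. Lemma~\ref{l:laq}, Theorem~\ref{t:mle} and P\'olya's theorem now give \eqref{V1} and \eqref{V2}.

\emph{Case (b).} Given the data, use Lemma~\ref{l:ren} with $G=\hat G_T$, $\delta=T^{-2/3}$ and steps $v_i^*$. Lemma~\ref{l:res} supplies the conditions on $G$. Let $\tilde N$ have atoms $\hat\Lambda^{-1}(\tilde s_i)$ for $\tilde s_i\le L$. Then
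\[
T(\PT-\QT)k=\tilde Z((k/\hat\lambda)^\sharp).
\]
Apply the second bound of Lemma~\ref{l:ren}(i) to $k_1$ and the first to $k_2$. As in case (a), this proves \eqref{L}.

A monotone time change preserves total variation. By Assumption~\ref{a2}, the function $\xi^\sharp$, with the supremum norm over $\Theta$, therefore has variation $O_p(T)$, including its jump at $L$. Since $x'\tilde S=\tilde Z(g)$, Lemma~\ref{l:ren}(iii) gives $T^{-1/2}\tilde S\dsto\cN(0,I)$. By Lemma~\ref{l:ren}(ii),
\[
\sup_\Theta|\partial_\theta(\ell_T^*-\tilde\ell)|\le\sum_i\sup_\Theta|\xi^\sharp(s_i)-\xi^\sharp(\tilde s_i)|=O_p(\delta T)=o_p(T^{1/2}).
\]
This proves the lemma. As $\Theta$ is convex, it also shows that Lemma~\ref{l:laq} applies with $\ell=\ell_T^*$, and the theorem follows.\qed

\section{Proofs for the recursive intensity bootstrap}\label{C}

Assumption~\ref{a3} is in force throughout this section.

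\subsection{Preliminaries}

\begin{lemma}\label{l:hawkes}
(i) If $\kappa$ is continuous, $|\kappa|\le C\bar\gamma$, and $\int_{(-\infty,0)}\kappa(-s)dN(s)$ is almost surely constant, then $\kappa=0$.

(ii) Assumptions~\ref{a1} and \ref{a2} hold.
\end{lemma}

\begin{proof}
The spectral density of $N$ is $m/(2\pi|1-\hat\gamma|^2)$, where $\hat\gamma$ is the Fourier transform of the true kernel \citep{H71}. The integral in (i) therefore has variance at least $m\|\kappa\|_2^2/4$. This proves (i), and with it Assumption~\ref{a1}(c).

By \citet{HO74}, $N$ is a Poisson cluster process, hence ergodic. The cluster size is the total progeny of a subcritical Poisson branching process. It has all moments, and so has $N(0,1]$. By Minkowski's inequality, so has $Y:=1+\sum_{k\ge0}\bar\gamma((k-1)_+)N(-k,1-k]$. On $[0,1]$, and in the supremum norm over $\Theta$, the suprema and variations of $\partial^j_\theta\lambda$, $j\le2$, are at most $CY$. As $\lambda\ge\mu_L$, those of $\xi$ are at most $CY^2$.
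\end{proof}

Let $\mathbb B$ be the space of functions $\pi(x;\theta)$ whose derivatives $\partial_x^r\partial_\theta^j\pi$, $r\le1$, $j\le2$, extend continuously to $[0,\infty]\times\Theta$. With the largest of their supremum norms it is a separable Banach space. Let $\mathbb S:=\{\pi\in\mathbb B:\pi\ge\mu_L\}$. The intensity after $t_{i-1}$, in the absence of further events, is the element of $\mathbb S$ given by
\[
\Pi_i(x;\theta):=\mu+\int_{(-\infty,t_{i-1}]}\gamma(t_{i-1}-s+x;\vartheta)\,dN(s).
\]
Let $\Pi$ have the Palm law $m^{-1}E\sum_{0<t_i\le1}\ind(\Pi_{i+1}\in\cdot)$, and let $v$ have law $F$ and be independent of $\Pi$.

For $\pi\in\mathbb S$, let $x(u)$ solve $\int_0^x\pi(s;\theta)ds=u$, and put $g_{\pi,\theta}(u):=(\partial_\theta\log\pi)(x(u);\theta)$. Then $g_i=g_{\Pi_i,\theta_0}$ and $\bar g=Eg$, where from now on $g:=g_{\Pi,\theta_0}$.

We have $dx/du=1/\pi$ and $u/\|\pi\|\le x(u)\le u/\mu_L$. Consequently $(\pi,\theta)\mapsto g_{\pi,\theta}$ is continuous into the space of $C^1$ functions that, together with their derivative, have a limit at infinity. We give this space the norm $\|g\|:=\sup|g|+\sup|\dot g|$, where a dot denotes $d/du$. Then $\|g_{\pi,\theta}\|\le C(1+\|\pi\|)^2$.

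\subsection{Stability of the recursion}

Let $\theta_T\to\theta_0$ be non-random. Let $G_T$ be non-random distributions on $(0,\infty)$ with mean one, converging weakly to $F$, with each moment bounded in $T$. Fix a history $N_0$ on $(-\infty,0]$ such that $e_0(t):=\int\bar\gamma(t-s)dN_0(s)$ is finite at $t=0$. Then $e_0(t)\downarrow0$ as $t\to\infty$.

Run the recursion of Algorithm 2 from $N_0$, with parameter $\theta_T$ and draws from $G_T$. We drop the asterisks and put $\nu:=N(T)+1$. The original sample, given its history, is the special case $(\theta_T,G_T)=(\theta_0,F)$.

\begin{lemma}\label{l:stab}
Let $\Psi$ be a continuous map from $\mathbb S\times[0,\infty)\times\Theta$ to a separable Banach space, with norm bounded by a polynomial in $\|\pi\|$ and $v$. Then
\[
T^{-1}\sum_{i\le\nu}\Psi(\Pi_i,v_i,\theta_T)\pto mE\Psi(\Pi,v,\theta_0).
\]
In particular, $\max_{i\le\nu}(\|\Pi_i\|+v_i)=o_p(T^\eta)$ for every $\eta>0$.
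\end{lemma}

\begin{proof}
Let $n=\lfloor cT\rfloor$ for a fixed $c>0$. In Steps 1 and 2, $\mu$, $\gamma$ and $a$ are evaluated at $\theta_T$.

\emph{Step 1: moments.} Fix $\bar a\in(a_0,1)$, and put $\zeta_i:=\sup_{r\ge0}\sum_{j=1}^r(\bar a-v_{i+j})$. For a small $z>0$ that does not depend on $T$,
\[
Ee^{z(\bar a-v_1)}\le e^{z\bar a}(1-z+z^2Ev_1^2/2)\le1 .
\]
The maximal inequality for supermartingales gives $P(\zeta_i>y)\le e^{-zy}$.

Let $K(t)$ count those of $t_1,\dots,t_n$ that lie in $(t-1,t]$. Suppose $K(t)\geq1$, and let $t_i$ be the first of them. Bounding the integrated intensity between the first and the last gives
\[
\bar a(K(t)-1)-\zeta_i\le\sum_{j=1}^{K(t)-1}v_{i+j}\le\mu+e_0(0)+(\gamma*K)(t).
\]
Each index $i$ is first on a set of times of measure at most one. By Young's inequality, for $p\ge1$,
\[
(\bar a-a)\|K\|_p\le\Big(\sum_{i\le n}(C+\zeta_i)^p\Big)^{1/p}.
\]
For integer $l$ and $t\in(l-1,l]$ we have $K(l)\le K(t)+K(t+1)$. Hence $\sum_lK(l)^p=O_p(n)$ for all $p\geq1$.

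For non-increasing $\psi\ge0$, put $Y_i(\psi):=\sum_{1\le j\le i}\psi(t_i-t_j)$. If $t_i\in(l-1,l]$, then $Y_i(\psi)\le\sum_{r\ge0}\psi((r-1)_+)K(l-r)$. The inequalities of H\"older and Young give
\begin{equation}\label{mom}
\sum_{i\le n}Y_i(\psi)^p\le\Big(2\psi(0)+\int_0^\infty\psi\Big)^p\sum_lK(l)^{p+1}.
\end{equation}
Since $\|\Pi_{i+1}\|\le C+e_0(0)+Y_i(\bar\gamma)$, we obtain $\sum_{i\le n}\|\Pi_i\|^p=O_p(n)$ for all $p\ge1$.

\emph{Step 2: waiting times.} We use a monotone comparison in the manner of \citet{L62}. Let $W_k(u_1,\dots,u_k;\theta)$ be the $k$th waiting time produced from an empty history by the inputs $u_1,\dots,u_k$. It is continuous and at most $u_k/\mu_L$. For $i\ge k$,
\begin{equation}\label{mono}
w_i\le W_{k,i}:=W_k(v_{i-k+1},\dots,v_i;\theta_T).
\end{equation}
This follows by induction over the $k$ inputs. If the preceding waiting times are no longer than in the restarted process, then the corresponding events are at least as recent, and there may be further, older events. As $\gamma$ is non-negative and non-increasing, the intensity is at least as large, so the next waiting time is again no longer.

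In the other direction, $\sum_{i\le n}v_i\le\mu t_n+an+\int_0^{t_n}e_0$ and $t_n=O_p(n)$. Hence
\begin{equation}\label{low}
t_n/n\ge1/m-o_p(1).
\end{equation}

Let $\omega_k$ be the mean of $W_k$ under $(\theta_0,F)$. The Hawkes process started from an empty history satisfies $N(t)/t\to m$ almost surely \citep[Theorem 1]{BDHM}. Its $k$th event time is at most $\mu_0^{-1}$ times a sum of $k$ unit exponentials. By uniform integrability, $k^{-1}\sum_{j\le k}\omega_j\to1/m$, so that $\inf_k\omega_k\le1/m$.

Take a stationary copy of the original process, and mark its quantities by $\circ$. Couple the inputs by $v_i=G_T^{-1}(F(v_i^\circ))$. Then $E|v_i-v_i^\circ|\to0$ and, for fixed $k$, $E|W_{k,i}-W^\circ_{k,i}|\to0$. Neither expectation depends on $i$. In particular, the averages of $W_{k,i}$ and of $W_{k,i}^\circ$ both tend to $\omega_k$. By \eqref{mono} and \eqref{low},
\[
n^{-1}\sum_{k\le i\le n}|W_{k,i}-w_i|\le\omega_k-1/m+o_p(1),
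\]
and the same holds for the copy. Since $k$ is arbitrary,
\begin{equation}\label{wclose}
n^{-1}\sum_{i\le n}|w_i-w_i^\circ|\pto0 .
\end{equation}

\emph{Step 3: intensities.} For $i\ge k$, let $\Pi_{i+1,k}$ be $\Pi_{i+1}$ computed from $t_{i-k+1},\dots,t_i$ alone. It is a bounded, uniformly continuous function of $k-1$ waiting times. By \eqref{wclose}, the average of $\|\Pi_{i+1,k}-\Pi^\circ_{i+1,k}\|$ tends to zero in probability. For any $R>0$,
\[
\|\Pi_{i+1}-\Pi_{i+1,k}\|\le e_0(t_i)+Y_i(\bar\gamma(\cdot\vee R))+\bar\gamma(0)k^{-1}Y_i(\ind_{[0,R]})^2 .
\]
The first term has average $o_p(1)$, because $e_0\downarrow0$ and, by Step 1, any bounded interval contains $O_p(n^{1/2})$ of the events. By \eqref{mom}, the second has average at most $((R+2)\bar\gamma(R)+\int_R^\infty\bar\gamma)O_p(1)$, and the third at most $k^{-1}(R+2)^2O_p(1)$. These $O_p(1)$ terms do not depend on $k$ or $R$, and the same bounds hold for the copy. Letting $T$, $k$ and $R$ tend to infinity in this order gives $n^{-1}\sum_{i\le n}\|\Pi_i-\Pi_i^\circ\|\pto0$.

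\emph{Step 4: conclusion.} By the ergodic theorem, the empirical law of $(\Pi_i^\circ,v_i^\circ)$, $i\le n$, converges weakly to the law of $(\Pi,v)$. By Steps 2 and 3, the empirical law of $(\Pi_i,v_i,\theta_T)$ converges weakly, in probability, to that of $(\Pi,v,\theta_0)$. Step 1 gives uniform integrability. Skorokhod's representation and Vitali's theorem then give $n^{-1}\sum_{i\le n}\Psi(\Pi_i,v_i,\theta_T)\pto E\Psi(\Pi,v,\theta_0)$.

By \eqref{wclose}, $t_n/n\pto1/m$ for every $c$, so $\nu/T\pto m$. By Step 1 and the Cauchy--Schwarz inequality, the terms between $\nu$ and $\lfloor mT\rfloor$ contribute $o_p(T)$. This proves the first claim. The second follows by taking $\Psi=(\|\pi\|+v)^p$ with $p$ large.
\end{proof}

In the original sample, $\sum_{i\le n_T}\int_0^{v_i}g_ig_i'=\int_0^{t_{n_T}}h(t;\theta_0)dt$ and $\sum_{i\le n_T}\int_0^{v_i}g_i=\int_0^{t_{n_T}}\partial_\theta\lambda(t;\theta_0)dt$. Since $v$ is independent of $g$, the lemma and the ergodic theorem give
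\begin{equation}\label{ident}
mE\int gg'dF=I,\qquad m\int\bar g\,dF=E\partial_\theta\lambda(0;\theta_0).
\end{equation}

\subsection{Proof of Lemma \ref{l:rib}}

\emph{The bootstrap score.} By Lemma~\ref{l:res}(i), we may work in the setting of Lemma~\ref{l:stab}, with $G_T=\hat G_T$ and $d_1(G_T,F)=O(T^{-1/2})$. Put $g_i^*:=g_{\Pi_i,\theta_T}$ and $f_i:=\cR g_i^*$. Then $|f_i(u)|\le\|g_i^*\|(1+u)$ and $|\dot f_i|\le\|g_i^*\|$. By the last claim of Lemma~\ref{l:stab}, the waiting time that straddles $T$ is negligible, so
\begin{equation}\label{split}
S_T^*=\sum_{i\le\nu}\Big(f_i(v_i^*)-\int f_i\,dG_T\Big)+\sum_{i\le\nu}\int f_i\,dG_T+o_p(T^{1/2}).
\end{equation}

Both $f_i$ and the event $\{i\le\nu\}$ are determined by the first $i-1$ draws. The first sum is thus a martingale sum. By \eqref{iso} and integration by parts,
\begin{gather*}
\Big|\int f_i\,dG_T\Big|\le\|g_i^*\|\,d_1(G_T,F),\\
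\Big|\int f_if_i'\,dG_T-\int g_i^*g_i^{*\prime}dF\Big|\le C\|g_i^*\|^2\int(1+u)|G_T-F|\,du .
\end{gather*}
The last integral tends to zero. By Lemma~\ref{l:stab} and \eqref{ident}, the conditional variances add up to $TI+o_p(T)$, and the conditional third absolute moments to $O_p(T)$. The first sum in \eqref{split}, divided by $T^{1/2}$, therefore tends to $\cN(0,I)$.

By \eqref{iso}, the second sum divided by $T^{1/2}$ is
\[
T^{1/2}\int\cR\Big(T^{-1}\sum_{i\le\nu}g_i^*\Big)d(G_T-F)=mT^{1/2}\int\cR\bar g\,dG_T+o_p(1).
\]
Here we used $\|T^{-1}\sum_{i\le\nu}g_i^*-m\bar g\|\pto0$ and $d_1(G_T,F)=O(T^{-1/2})$. Finally, $\cR\bar g(u)-\varphi(u)$ is a constant vector times $1-u$, whose $G_T$-mean is zero. The right side is thus $IB_T+o_p(1)$.

\emph{The bias.} We now work with the original sample, and account for parameter estimation as in \citet{D73}. With $\Delta:=\theta_T^*-\theta_0$, Taylor's formula and Lemma~\ref{l:res}(i) give, uniformly in $i\le n_T$,
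\[
\hat v_i^c-v_i=\Big(\int_0^{v_i}g_i\Big)'\Delta-(\bar v-1)v_i+O_p(T^{-1})\|\Pi_i\|v_i .
\]
By Lemma~\ref{l:stab}, $\max_i|\hat v_i^c-v_i|=o_p(1)$ and $\sum_i|\hat v_i^c-v_i|=O_p(T^{1/2})$. As $\dot\varphi$ is bounded and uniformly continuous,
\[
\sum_i\varphi(\hat v_i^c)=\sum_i\varphi(v_i)+\sum_i\dot\varphi(v_i)\Big(\int_0^{v_i}g_i\Big)'\Delta-(\bar v-1)\sum_i\dot\varphi(v_i)v_i+o_p(T^{1/2}).
\]
For bounded $k$, integration by parts and \eqref{iso} give
\[
\int\dot\varphi(u)\Big(\int_0^uk\Big)'dF(u)=-\int\varphi\,(\cR k)'dF=-\int qk'dF .
\]
Use this with $k=\bar g$ and with $k=1$. By Lemma~\ref{l:stab}, the second and third sums on the right, divided by $T$, tend to $-J$ and to $0$. Since $n_T/T\to m$, \eqref{bias} follows.\qed

\subsection{Proof of Theorems \ref{t:rib} and \ref{t:fix}}

\emph{Theorem \ref{t:rib}(i) and Theorem \ref{t:fix}.} The $i$th contribution to the bootstrap log-likelihood is
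\[
\theta\mapsto\log\Pi_i(w_i;\theta)-\int_0^{w_i}\Pi_i(x;\theta)dx .
\]
It is a continuous $C^2(\Theta)$-valued function of $(\Pi_i,v_i^*,\theta_T^*)$ with polynomial growth. By Lemma~\ref{l:stab}, $T^{-1}\ell_T^*$ converges in $C^2(\Theta)$ to the same limit as $T^{-1}\ell_T$, namely $E[\lambda(0)\log\lambda(0;\theta)-\lambda(0;\theta)]$. This function has its unique maximum at $\theta_0$, where its Hessian is $-I$.

By Lemmas~\ref{l:rib} and \ref{l:res}(i), $B_T=O_p(1)$ and $S_T^*=O_p(T^{1/2})$. Hence $\hat\theta_T^*$ is consistent, and Taylor's formula gives \eqref{quad} and \eqref{lin} for $\ell_T^*$ and $S_T^*$. Part (i) now follows from Lemma~\ref{l:rib}.

Part (i) implies $T^{1/2}(\theta_T^\dagger-\theta_T^*)=B_T+o_p(1)$. Thus $z^*:=T^{1/2}(\hat\theta_T^*-\theta_T^\dagger)\dsto\cN(0,I^{-1})$. By \eqref{quad} and \eqref{lin}, the statistic in Theorem~\ref{t:fix} equals $z^{*\prime}Iz^*+o_p(1)$. This proves Theorem~\ref{t:fix}.

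\emph{Theorem \ref{t:rib}(ii).} Apply the martingale argument after \eqref{split} to the original sample and the stacked functions $(g_i',q')'$. Since $m\int\bar gq'dF=J$, it gives
\[
T^{-1/2}\begin{pmatrix}S_T\\ \sum_{i\le n_T}\varphi(v_i)\end{pmatrix}\dto\cN\left(0,\begin{pmatrix}I&J\\J&J\end{pmatrix}\right).
\]
For $\theta_T^*=\theta_0$ the claim follows from \eqref{bias}. For $\theta_T^*=\hat\theta_T$, \eqref{bias} and Theorem~\ref{t:mle} give
\[
IB_T=T^{-1/2}\Big(\sum_{i\le n_T}\varphi(v_i)-JI^{-1}S_T\Big)+o_p(1).
\]
In the limit this is uncorrelated with the score and has variance $J-JI^{-1}J$.

\emph{Theorem \ref{t:rib}(iii).} The first coordinate of $g$ is the reciprocal of the intensity. It is at most $1/(\mu_0+\gamma(0;\vartheta_0))$ at $u=0$, and it tends to $1/\mu_0$ as $u\to\infty$. Since $\gamma(0;\vartheta_0)>0$, the function $\bar g$ is not constant, and $J\ne0$.

By \eqref{ident}, $x'(I-J)x=mE\int(x'g-x'q)^2dF\geq0$. Suppose this vanishes for some $x=(x_\mu,x_\vartheta')'$. By continuity in $u$, we then have $x'g(0)=z:=x'q(0)$ almost surely. Put $\kappa:=x_\vartheta'\partial_\vartheta\gamma-z\gamma$, evaluated at $\vartheta_0$. The predictable process
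\[
x_\mu-z\mu_0+\kappa(0)+\int_{(-\infty,t)}\kappa(t-s)\,dN(s)
\]
then vanishes at every event time. As $\lambda>0$, the compensation formula and stationarity show that it vanishes almost surely at $t=0$. Lemma~\ref{l:hawkes}(i) gives $\kappa=0$, and hence $x_\mu=z\mu_0$. So $x'g$ is identically $z$. This forces $x'q=0$, hence $z=0$ and $x'Ix=0$. Therefore $x=0$.

The matrix $Q:=I^{-1/2}JI^{-1/2}$ is thus non-zero, with eigenvalues in $[0,1)$. Since $\Omega=I^{-1/2}(Q-Q^2)I^{-1/2}$, we get $0\ne\Omega\le I^{-1}/4$, and
\begin{equation}\label{ker}
x'\Omega x=0\iff JI^{-1}x=0 .
\end{equation}
For both choices of $\theta_T^*$, the weak limit $B$ of $B_T$ is non-zero almost surely. By part (i), the Kolmogorov distances corresponding to \eqref{V1} and \eqref{V2} converge in law to almost surely positive variables.\qed

\subsection{Proof of Corollary \ref{c:cov}}

(i) Put $\sigma^2:=x'I^{-1}x$. By Theorem~\ref{t:rib}(i) and the delta method, the interval covers the true value when
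\[
|T^{1/2}x'(\hat\theta_T-\theta_0)+x'B_T|\le z_\eta\sigma ,
\]
up to an event of vanishing probability. The variable inside the modulus tends to $\cN(0,\sigma^2(1+\tau))$. The remaining claims follow from Theorem~\ref{t:rib}(iii) and \eqref{ker}.

(ii) Take $\gamma(x)=\alpha e^{-x/2}$, $\theta=(\mu,\alpha)'$ and $\mu_0=1$, and let $\alpha_0\downarrow0$. Write $\Pi(x;\theta)=\mu+\alpha Ye^{-x/2}$, where $Y\geq1$. Since $0\le u-x(u)\le2\alpha_0Y$, we have $g(u)=(1,Ye^{-u/2})'+O(\alpha_0Y^2)$ uniformly in $u$.

With $X:=\int_{(-\infty,0)}e^{s/2}dN(s)$, the compensation formula gives $EY^k=m^{-1}E[(1+\alpha_0X)(1+X)^k]$. Couple the processes by thinning their clusters. Then $X$ decreases to the corresponding Poisson integral, which has mean $2$ and variance $1$, and all moments converge. So $EY\to3$ and $EY^2\to10$, and
\[
I\to\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad J\to\begin{pmatrix}0&0\\0&1/2\end{pmatrix}.
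\]
For $x=(0,1)'$ this gives $x'I^{-1}x\to1$ and $x'\Omega x\to1/4$.

(iii) We omit the subscript $0$. For $y_0:=(\mu,\alpha,0)'$ we have $y_0'\xi=1$. Hence $Jy_0=0$ and
\[
Iy_0=E\partial_\theta\lambda=(1,\ m/\beta,\ -\alpha m/\beta^2)',
\]
which is proportional to the gradient of the mean intensity. By \eqref{ker}, it suffices to show that $y_0$ spans the null space of $J$.

Let $Jy=0$, so that $y'\bar g$ is constant. Subtracting a multiple of $y_0$, we may take $y_\mu=0$. As $\bar g(\infty)=(1/\mu,0,0)'$, the constant is then zero. The second identity in \eqref{ident} gives $y_\alpha=y_\beta\alpha/\beta$. Let $A_j\ge0$ be the ages of the events that enter $\Pi$. The last two coordinates of $g$ each have constant sign, so Tonelli's theorem and a change of variable give
\[
0=\int_0^\infty y'\bar g\,du
=E\sum_j\int_{A_j}^\infty(y_\alpha-y_\beta\alpha s)e^{-\beta s}ds
=-y_\beta\frac\alpha\beta\,E\sum_jA_je^{-\beta A_j}.
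\]
The last expectation is finite and positive, so $y=0$.

(iv) Let $c(b)$ be the $1-\eta$ quantile of the $\chi^2_d$ law with non-centrality $b$. By Theorems~\ref{t:mle} and \ref{t:rib}, the rejection probability tends to $P(\chi_d^2>c(B'IB))$, where $B\sim\cN(0,\Omega)$ is independent of the $\chi_d^2$ variable. This is below $\eta$, because $c$ is strictly increasing and $B\ne0$ almost surely.\qed

\end{document}
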